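\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{prop}{\bfseries Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathrm{ind}}

\title{\LARGE{Distributed Averaging over Packet-Dropping Links with Unknown Statistics}\\
\Large{Nearly Tight Tradeoffs Between Accuracy, Time, and Memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ nodes that must estimate the average of their initial values to within $\eps$ by broadcasting over links that drop packets, independently from step to step. Each node keeps $S$ bits between steps. The nodes know the topology and share random bits, but of the delivery probabilities they know only that each lies in a fixed interval. Ratio consensus with running sums converges geometrically over such links by keeping a record for every incoming link. We ask what accuracy any algorithm can reach with less memory. For every bidirectional network, every $\eps\le1/5$, and every $S$ above a constant multiple of $\log(m/\eps)$, we determine the optimal number of steps up to a factor $m^{o(1)}$, when losses on different links may be correlated. On trees, the same answer holds for independent links. Over directed networks of diameter $D$ and maximum in-degree $\Delta$, the worst case is $D+\min\{\Delta,\eps^{-2}\}/S$ steps up to the same factor, for independent as well as correlated links. In particular, on a star the error after $T$ steps cannot fall substantially below the sampling rate $(ST)^{-1/2}$ until $ST$ is nearly the number of links, even with acknowledgments and coding. The main step is a lower bound for estimating a mean from many copies of a vector, each erased at unknown rates and summarized in $S$ bits.
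\end{abstract}

\begin{small}\textbf{Note to readers:} The main theorems are in Section~\ref{s_main}, and their statements can be read directly after Section~\ref{s_model}. Sections~\ref{s_game} and~\ref{s_info} do not depend on Section~\ref{s_alg}.\end{small}

\section{Introduction}
\label{s_intro}

This paper studies how quickly nodes with limited memory can approach the average of their values when links drop packets at unknown rates. The starting point is the robust ratio consensus algorithm of Vaidya, Hadjicostis, and Dom\'inguez-Garc\'ia \cite{VHD,HVD}. There, each node broadcasts a running sum of the mass it has sent, and remembers the last sum it heard from each in-neighbor. The algorithm never uses the delivery probabilities, and its error decays geometrically; see also \cite{Su,GS}. In exchange, the state of a node grows with its in-degree. Section II-C of \cite{VHD} accepts this cost on the ground that in-degrees are usually small. If the extra state is simply removed, the iteration converges to a random value that is in general wrong \cite{GH}.

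A second family of loss-tolerant methods uses duplicate-insensitive sketches \cite{Nath,MS}. These keep nothing per link, but their cost grows as $\eps^{-2}$ for accuracy $\eps$. It is natural to hope for a method with the merits of both: little memory, no knowledge of the loss statistics, and an error that falls faster than that of random sampling. We show that in general there is none, and we identify the networks and accuracies for which there is one.

Let each node keep $S$ bits between steps, and let the delivery probabilities be known only to lie in $[a,b]$, where $0<a<b<1$. The interval may be as narrow as we like. Suppose that deleting a set $W$ of nodes leaves $d$ equally large groups that are far apart and together hold a fraction $\alpha$ of the $m$ nodes. We show that, unless there is time for the groups to reach each other around $W$, accuracy $\eps$ takes about
\[
\frac{\min\{d,\,(\alpha/\eps)^2\}}{|W|\,S}
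\]
steps. Theorem~\ref{t_1} states that on every bidirectional network these bottlenecks and the diameter are the only obstructions. They determine the optimal time up to a factor $e^{O(\sqrt{\ln m})}$, for all $\eps\le1/5$ and all $S\ge C\log(m/\eps)$. On a general bidirectional network the lower bound allows links into the same receiver to fail together. On a tree it holds for the independent links of \cite{VHD}. Theorem~\ref{t_2} gives, up to the same factor, the worst-case time $D+\min\{\Delta,\eps^{-2}\}/S$ over directed networks of diameter $D$ and maximum in-degree $\Delta$, also for independent links. The lower bounds cover nonlinear and randomized algorithms, acknowledgments, coding, and attempts to learn the loss rates. The matching algorithms use knowledge of the topology and shared random bits.

Olshevsky and Tsitsiklis \cite{OT} proved a lower bound for smooth averaging iterations with one scalar of state, and Olshevsky \cite[Sec.~6.5]{Ol} asked more generally how memory affects the best achievable performance. Other work studies channel capacities \cite{ASD}, node crashes \cite{CYZG}, erasures without a memory limit \cite{GHM}, and memory limits with reliable links \cite{BCC}. We know of no earlier lower bound that relates accuracy to memory under packet loss. Our notion of optimality on each known topology follows \cite{HWZ}.

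The closest lower bounds come from complexity theory and statistics. Raz and Zhan \cite{RZ} and Dinur \cite{Di} proved time--space tradeoffs for computing functions such as parity and majority from uniformly sampled input bits. There the sampling law is known, which makes approximate averaging cheap (see Approach~3 below). For two parties, lower bounds of order $\eps^{-2}$ are known for gap-Hamming distance \cite{CR} and for correlation estimation \cite{HLPS}. For streaming entropy estimation, a dependence on $\eps^{-2}$ was conjectured in \cite{AMNW} and recently proved in \cite{Ent}, using priors that agree on the law of a single sample. A node in a network has more resources than a streaming processor, because its neighbors can store what it broadcasts and send it back. We therefore need a bound for arbitrarily many observers, each of whom sees \emph{all} earlier messages. Lemma~\ref{l_game} provides it. Its proof uses moment-matching priors \cite{WY} and a bound on the Fisher information in a short message, in the spirit of \cite{BHO}. The new ingredient is a smooth cutoff that separates the few inputs a protocol has examined from the rest, and a proof that the contributions of those few are nearly uncorrelated.

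Section~\ref{s_model} gives the model and defines bottlenecks. Section~\ref{s_alg} develops the algorithm. Section~\ref{s_game} recasts an arbitrary algorithm as a game with erased observations, and Section~\ref{s_info} analyzes that game. The theorems are proved in Section~\ref{s_main}, and Section~\ref{s_concl} discusses what remains open.

\section{Preliminaries}
\label{s_model}

In this section we fix the model, compare three ways to average on a star, and define the quantity that governs the optimal time. The numbers $0<a<b<1$ are fixed throughout. The letter $C$ denotes a positive constant that depends only on $a$ and $b$ and may change from line to line.

\subsection{Network Communication Model}

The network is a strongly connected directed graph $\G=(\V,\Ed)$ with $m\ge2$ nodes, diameter $D$, and maximum in-degree $\Delta$. It is \emph{bidirectional} if $(j,i)\in\Ed$ whenever $(i,j)\in\Ed$; the two directions remain distinct links. A \emph{tree network} is a bidirectional network whose underlying undirected graph is a tree. We put $\ell=\lceil\log_2m\rceil+1$.

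Time is divided into steps. A \emph{loss law} is a probability distribution on subsets of $\Ed$. In each step, the set of reliable links is drawn from this distribution, independently of other steps. Let $\Q$ be the class of loss laws under which every link is reliable with a probability in $[a,b]$. Let $\Q_{\ind}\subseteq\Q$ consist of the laws under which the links are independent.

\subsection{Averaging Algorithms with Bounded Memory}

Node $i$ has an initial value $v_i\in[0,1]$ and, after step $k$, a state $\sigma_k[i]\in\{0,1\}^S$. The state $\sigma_0[i]$ is a function of $v_i$. In step $k$, every node broadcasts its previous state. Then $\sigma_k[i]$ is an arbitrary function of $v_i$, of $\sigma_{k-1}[i]$, and of the packets that arrive on reliable links, labeled by sender. After $T$ steps, each node outputs a function of its state.

These functions may depend on $i$, $k$, $\G$, $\eps$, and a shared random string that is independent of the values and the losses. They may not depend on the loss law. Only the state kept between steps is counted as memory. Broadcasting the whole state loses no generality, since a receiver can derive from it any packet that the sender could have formed from it.

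An algorithm is \emph{$\eps$-accurate} for a class of loss laws if, for all initial values and every law in the class, with probability at least $2/3$ all outputs are within $\eps$ of $\frac1m\sum_iv_i$. Let $T^*$ and $T^*_{\ind}$ be the least $T$ for which such an algorithm exists for $\Q$ and for $\Q_{\ind}$, respectively. Both depend on $\G$, $S$, and $\eps$, and $T^*_{\ind}\le T^*$.

\subsection{Three Approaches on a Star}

With perfectly reliable links, $O(D)$ steps and $O(\log(m/\eps))$ bits suffice on every network: add the values along a shortest-path tree and broadcast the result. To see what losses change, consider a star with $\Delta$ leaves and independent links, in which leaf $j$ reaches the hub with probability $q_j$.

\subsubsection*{Approach 1} The hub takes the leaves in batches of about $S/2$ and keeps a flag for each leaf of the batch that it has already counted. Up to a logarithmic factor, this takes $1+\Delta/S$ steps.

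\subsubsection*{Approach 2} The hub does the same for a random sample of about $\eps^{-2}$ leaves. Up to a logarithmic factor, this takes $1+\eps^{-2}/S$ steps.

\subsubsection*{Approach 3} If the $q_j$ are known, the hub adds $v_j/q_j$ whenever it hears from leaf $j$. After $T$ steps it has an unbiased estimate of the average with variance $O(1/(\Delta T))$, and it needs no flags.

For $\eps=\Delta^{-1/2}$ and logarithmic memory, Approach~3 finishes in $O(\log\Delta)$ steps. If the $q_j$ are known only to lie in $[a,b]$, it has a bias, which one might hope to learn and remove cheaply. Theorem~\ref{t_2} shows that every algorithm then needs $\Delta^{1-o(1)}$ steps.

\subsection{Bottlenecks of a Bidirectional Network}

We write $\G-W$ for the network with the nodes of $W$ deleted. Distances in it may be infinite.

\begin{definition}
Let $\G$ be bidirectional and $r\ge1$ an integer. An \emph{$r$-bottleneck} consists of a nonempty set $W\subset\V$ and sets $A_1,\dots,A_d\subseteq\V\setminus W$, $d\ge1$, that have a common size $n\ge1$ and are pairwise more than $2r$ apart in $\G-W$. Its \emph{load} at accuracy $\eps$ is
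\[
\frac1{|W|}\min\Big\{d,\ \Big(\frac{dn}{\eps m}\Big)^2\Big\}.
\]
Let $\kappa_r$ be the largest load of an $r$-bottleneck, and let
\begin{equation}
\tau=\tau(\G,S,\eps)=\min_{r\ge D}\Big(r+\frac{\kappa_r}{S}\Big).
\label{e_tau}
\end{equation}
\end{definition}

On a star, $\tau$ has order $1+\min\{\Delta,\eps^{-2}\}/S$. On a wheel (a cycle together with a hub), the worst bottlenecks are, up to constants, given by the hub and evenly spaced arcs. Thus $\kappa_r$ has order $\min\{1+m/r,\eps^{-2}\}$, and $\tau$ has order $1+\min\{\sqrt{m/S},\,\eps^{-2}/S\}$.

\section{A Sampling Algorithm That Tolerates Packet Drops}
\label{s_alg}

This section develops the ingredients of the upper bounds. They are assembled in Section~\ref{s_main}.

\subsection{Intuition Behind the Algorithm}

Using the shared random string, we place each node $i$ in a sample $U$ independently with some probability $\pi_i>0$. The network then computes the Horvitz--Thompson estimate \cite{HT}
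\begin{equation}
\hat v=\sum_{i\in U}\frac{v_i}{m\pi_i},\qquad
\E\hat v=\frac1m\sum_iv_i,\qquad
\operatorname{Var}\hat v\le\frac1{m^2}\sum_i\Big(\frac1{\pi_i}-1\Big).
\label{e_ht}
\end{equation}
This sum can be computed quickly if $U$ lies in a shallow tree of small degree. Such a tree exists unless deleting a few nodes leaves many sampled nodes far apart. We therefore sample more thinly in the parts of the network that lie behind a small set of nodes. The bound on the loads guarantees that these parts are small enough for the variance to remain under control.

\subsection{Summation Along a Tree}

\begin{lemma}
\label{l_sum}
Suppose that $\G$ contains a tree directed toward its root, of depth at most $h$, in which each node has at most $K$ children. Suppose that its nodes hold nonnegative integers whose sum fits in $S/2$ bits, where $S\ge2$. Then in $C\ell^2(D+h+K/S)$ steps all nodes of $\G$ can learn the sum, with probability at least $49/50$ under every law in $\Q$.
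\end{lemma}

\begin{IEEEproof}
Divide time into windows of $\lceil a^{-1}\ln(100m)\rceil$ steps. A given link fails throughout a given window with probability at most $1/(100m)$. Each node keeps an accumulator and $\lfloor S/2\rfloor$ flags. In one window it can collect the accumulators of $\lfloor S/2\rfloor$ children, adding each the first time it arrives and setting the corresponding flag.

Give a node rank $t$ if its subtree has size in $[2^t,2^{t+1})$. A node has at most one child of its own rank. We process the ranks $t=0,\dots,\ell-1$ in order. First, all nodes of rank $t$ collect their children of smaller rank, which takes $\lceil K/\lfloor S/2\rfloor\rceil$ windows. Then, in order of decreasing depth, each collects its child of rank $t$, which takes $h$ windows. At the end, the total is passed from the root along a shortest-path tree of $\G$ in $D$ windows. The procedure succeeds if each of at most $2m$ specified links delivers in its specified window, and a union bound completes the proof.
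\end{IEEEproof}

\subsection{Choice of the Tree}

For the rest of this section, $\G$ is bidirectional. Call $U\subseteq\V$ \emph{$(h,K)$-linked} if the following holds for every nonempty $W$: any subset of $U\setminus W$ whose nodes are pairwise more than $2h$ apart in $\G-W$ has at most $K|W|$ nodes. The next lemma adapts the packing and matching argument of Elkin and Kortsarz \cite{EK}.

\begin{lemma}
\label{l_tree}
Let $h\ge D$ and $K\ge1$ be integers. A nonempty $(h,K)$-linked set lies in a rooted tree of depth at most $4h\ell$ and maximum degree at most $(K+2)\ell$.
\end{lemma}

\begin{IEEEproof}
Initially, all nodes of the set are active. While two or more are active, we perform the following phase. Choose a maximal family of node-disjoint paths of length at most $2h$, each joining two distinct active nodes. Let $W$ be the set of their nodes, which is nonempty because $h\ge D$. For an active $i\notin W$, let $B_i$ be the ball of radius $h$ around $i$ in $\G-W$. By maximality these balls are disjoint. Let $W_i$ be the set of nodes of $W$ adjacent to $B_i$. It is nonempty, again because $h\ge D$.

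Take a nonempty set $A$ of active nodes outside $W$, and put $W_A=\bigcup_{i\in A}W_i$. For $i\in A$, the ball of radius $h$ around $i$ in $\G-W_A$ is still $B_i$, since the first node of $W$ on a path of length at most $h$ from $i$ belongs to $W_i$. The nodes of $A$ are therefore more than $2h$ apart in $\G-W_A$, and $|A|\le K|W_A|$. By Hall's theorem, each active $i\notin W$ can be assigned a node of $W_i$ so that no node is assigned more than $K$ times. Join $i$ to its assigned node by a shortest path through $B_i$.

The paths of this phase form a graph of maximum degree at most $K+2$. Keep active only one endpoint of each path in the maximal family. The number of active nodes at least halves, and each previously active node is joined to one that remains active by a path of length at most $3h+1\le4h$. After at most $\ell$ phases one node remains. The shortest paths to it from the original set, taken in a breadth-first tree of the union of all phases, form the required tree.
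\end{IEEEproof}

\subsection{Choice of the Sampling Probabilities}

Fix $r\ge D$, and put $\rho=2r\ell$ and $K=\lceil\kappa_r\rceil+1$. We use the ball-growing observation of \cite{Aw}: since $2^\ell>m$,
\begin{equation}
1\le n_0\le\dots\le n_\ell\le m\quad\Longrightarrow\quad n_{t+1}\le2n_t\ \text{ for some }t<\ell.
\label{e_grow}
\end{equation}
We first show that a set with few close pairs contains a bottleneck.

\begin{lemma}
\label{l_pairs}
Let $W$ be nonempty, $Z\subseteq\V\setminus W$, and $n\ge1$ an integer. Suppose that at most $2n|Z|$ ordered pairs in $Z\times Z$ are within distance $\rho$ in $\G-W$. Then
\[
\min\big\{|Z|/n,\ (|Z|/(\eps m))^2\big\}\le256K|W|.
\]
\end{lemma}

\begin{IEEEproof}
We may assume $|Z|\ge32n$. All distances are taken in $\G-W$. At least half of the nodes of $Z$ have at most $4n$ nodes of $Z$ within distance $\rho$; discard the others. Pick a remaining node. By \eqref{e_grow}, for some $t<\ell$ its ball of radius $2r(t+1)$ contains at most twice as many remaining nodes as its ball of radius $2rt$. Call the remaining nodes in the smaller ball a \emph{core}, remove all nodes in the larger ball, and repeat.

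The cores are more than $2r$ apart, have at most $4n$ nodes each, and have at least $|Z|/4$ nodes in total. Merge them greedily into groups of size in $[4n,8n)$, leaving fewer than $4n$ nodes unused. There are at least $|Z|/(64n)$ groups. Trimming each to $4n$ nodes gives an $r$-bottleneck whose groups hold at least $|Z|/16$ nodes. Its load is at most $K$, which proves the claim.
\end{IEEEproof}

\begin{lemma}
\label{l_sample}
There are probabilities $\pi_i\in[m^{-2},1]$ with $\sum_i(1/\pi_i-1)\le(\eps m)^2/40$ such that, with probability at least $9/10$, the sample $U$ is $(\rho\ell,\,16K_1\ell^2)$-linked, where $K_1=10^5K\ell^2$.
\end{lemma}

\begin{IEEEproof}
We assign the probabilities in stages. Let $X$ be the nonempty set of unassigned nodes at the start of a stage, and put
\[
\pi=\min\{1,\ 40\ell|X|/(\eps m)^2\}.
\]
Start with $Y=X$. For $y\in Y\setminus W$, let $n_W(y)$ count the nodes of the current $Y\setminus W$ within distance $\rho$ of $y$ in $\G-W$, including $y$. Suppose that for some nonempty $W$ and some $n\in\{1,2,4,\dots,2^{\ell-1}\}$, the set $Z=\{y\in Y\setminus W:n_W(y)\le n\}$ satisfies
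\begin{equation}
|Z|\min\{\pi,1/n\}>K_1|W|.
\label{e_viol}
\end{equation}
Then delete $Z$ from $Y$, and repeat. When no deletion is possible, set $\pi_i=\pi$ for $i\in Y$. The deleted nodes go to the next stage.

\emph{A stage deletes at most half of $X$.} Fix a value of $n$ that was used. Let $Z_n$ and $W_n$ be the unions of the sets $Z$ and $W$ used with it. The deleted sets are disjoint, so \eqref{e_viol} holds for $Z_n$ and $W_n$. In particular $|W_n|\le|Z_n|/2$, so $Z'=Z_n\setminus W_n$ contains at least half of $Z_n$.

Suppose that $y,y'\in Z'$ are within distance $\rho$ in $\G-W_n$, and that $y$ was deleted no later than $y'$. Then $y'$ was counted in $n_W(y)\le n$ when $y$ was deleted. Hence $Z'$ has at most $2n|Z'|$ close ordered pairs, and Lemma~\ref{l_pairs} applies to $Z'$ and $W_n$. Since $|Z'|/n>K_1|W_n|/2>256K|W_n|$, it is the second term of the minimum that is bounded:
\[
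\frac{|Z_n|^2}{4(\eps m)^2}\le256K|W_n|\le\frac{256K}{K_1}\,\pi|Z_n|.
\]
This gives $|Z_n|\le40960K\ell|X|/K_1\le|X|/(2\ell)$. Summing over $n$ proves the claim.

There are thus at most $\ell$ stages. A stage adds nothing to $\sum_i(1/\pi_i-1)$ if $\pi=1$, and at most $|X|/\pi=(\eps m)^2/(40\ell)$ otherwise. This proves the bound on the sum.

\emph{The sample is linked.} From now on, $Y$, $\pi$, and $n_W$ refer to the end of a stage. Since \eqref{e_viol} then fails for every $n$, grouping the nodes by $n/2<n_W(y)\le n$ gives, for every nonempty $W$,
\begin{equation}
\sum_{y\in Y\setminus W}\min\{\pi,1/n_W(y)\}\le2K_1\ell|W|.
\label{e_budget}
\end{equation}
Call $y\in Y\setminus W$ \emph{light} for $W$ if $n_W(y)\le1/\pi$, and \emph{heavy} otherwise.

By \eqref{e_budget}, the expected number of sampled light nodes, over all stages, is at most $2K_1\ell^2|W|$. By the Chernoff bound, a sum of independent indicators reaches a level $t$ that is at least six times its mean with probability at most $2^{-t}$. There are at most $m^w$ sets $W$ of size $w$, and $\sum_{w\ge1}m^w2^{-12K_1\ell^2w}<1/10$. So with probability at least $9/10$, every nonempty $W$ has at most $12K_1\ell^2|W|$ sampled light nodes.

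Let $y$ be heavy, and let $n_t$ count the nodes of $Y\setminus W$ within distance $(t+1)\rho$ of $y$ in $\G-W$. Choose $t<\ell$ as in \eqref{e_grow}. Each of these $n_t$ nodes has $n_W\le n_{t+1}\le2n_t$, and $\pi>1/n_t$. Together they contribute at least $1/2$ to the sum in \eqref{e_budget}, and they lie within distance $\rho\ell$ of $y$. Heavy nodes that are more than $2\rho\ell$ apart give disjoint contributions, so a stage has at most $4K_1\ell|W|$ such nodes. Adding over the stages, and adding the light nodes, gives at most $16K_1\ell^2|W|$.
\end{IEEEproof}

\section{Formulation of an Arbitrary Algorithm as an Erasure Game}
\label{s_game}

We now turn to lower bounds. We show that the nodes of $W$ in a bottleneck, under any algorithm, are playing the following game.

The unknown parameter is $\theta=(\theta_1,\dots,\theta_d)$, where $\theta_j=(x_j,q_j)\in\{-1,1\}\times[0,1]$. It is \emph{admissible} if every $q_j$ lies in $[a,b]$. An \emph{observation} is a vector $O\in\{-1,1,\bot\}^d$ with independent entries, where $O[j]=x_j$ with probability $q_j$ and $O[j]=\bot$ otherwise.

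A \emph{protocol} has $N$ rounds. In round $t$ a fresh observation $O_t$ is drawn, and a message $M_t=\phi_t(h_t,O_t)\in\{0,1\}^S$ is published, where $h_t=(M_1,\dots,M_{t-1})$. The functions $\phi_t$ are defined on all arguments and do not depend on $\theta$. The output is a function of the transcript $\Pi=(M_1,\dots,M_N)$. All of these functions may be chosen at random in advance. The protocol is \emph{$\eta$-accurate} if, for every admissible $\theta$, its output is within $\eta$ of $\bar x=\frac1d\sum_jx_j$ with probability at least $2/3$.

\begin{lemma}
\label{l_reduce}
Let $(W;A_1,\dots,A_d)$ be an $r$-bottleneck with $|A_j|=n$, and let $B_j$ be the set of nodes within distance $r$ of $A_j$ in $\G-W$. An algorithm that is $\eps$-accurate for $\Q$ in $T\le r$ steps yields a $(2\eps m/(dn))$-accurate protocol with $N=T|W|$ rounds. If each $B_j$ has at most one link to each node of $W$, accuracy for $\Q_{\ind}$ suffices.
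\end{lemma}

\begin{IEEEproof}
The sets $B_j$ are disjoint. Given an admissible $\theta$, set $v_i=(1+x_j)/2$ for $i\in A_j$ and $v_i=0$ elsewhere. For each $j$ and each $w\in W$, let the links from $B_j$ to $w$ form a bundle that is reliable as a whole with probability $q_j$ and fails as a whole otherwise. Let every other link be reliable with probability $b$. Distinct bundles and other links are independent. This law is in $\Q$, and it is in $\Q_{\ind}$ if no bundle has more than one link.

Draw in advance the shared random string and the outcomes of all links outside the bundles. Their distribution does not depend on $\theta$. This fixes the initial states in $W$ and the outcomes of all links that enter nodes outside $W$. By induction on $k$, the state $\sigma_k[i]$ of a node $i\notin W$ is a fixed function of the earlier states in $W$ and of the values within distance $k$ of $i$ in $\G-W$. For $k\le r$, the only unknown value involved is $x_j$ if $i\in B_j$, and there is none if $i$ lies in no $B_j$.

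Index the rounds by the pairs $(k,w)$, in order of increasing $k$, and let the message be $\sigma_k[w]$. Regard the bundle from $B_j$ to $w$ as reliable in step $k$ exactly when entry $j$ of this round's observation is not erased. In that case the entry is $x_j$, so the packets on the bundle can be computed from the observation and the earlier messages. All other packets that reach $w$ can be computed from the earlier messages alone. The transcript therefore has the law of the states in $W$. Finally, the network average equals $dn(1+\bar x)/(2m)$, so the output of one node of $W$ determines $\bar x$ to within $2\eps m/(dn)$.
\end{IEEEproof}

\section{Information Analysis of the Erasure Game}
\label{s_info}

The goal of this section is to show that $NS$ must be nearly $\min\{d,\eta^{-2}\}$. If $q_j=0$ were admissible, the sign $x_j$ could be hidden completely. We imitate this forbidden value by polynomial extrapolation from $[a,b]$. The imitation is accurate as long as the protocol has learned little about coordinate $j$. Only about $NS$ coordinates fail this condition, and we show that their contributions largely cancel.

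\subsection{Some Results on Divergences and Derivatives}

For distributions on a finite set, let $\Gamma(P,P')=\sum_y(P(y)-P'(y))^2/(P(y)+P'(y))$, with $0/0=0$. For $0\le f\le1$, the Cauchy--Schwarz inequality gives $(\E_Pf-\E_{P'}f)^2\le\Gamma(P,P')(\E_Pf+\E_{P'}f)$, and hence
\begin{equation}
\E_Pf\le3\,\E_{P'}f+\Gamma(P,P').
\label{e_change}
\end{equation}
The next two facts are known. The first is a form of Jayram's chain rule \cite{Ja}, and the second is Chang's inequality with the proof from \cite{IMR}. We include the short proofs.

\begin{prop}
\label{p_chain}
Let $P$ and $P'$ be laws of a finite sequence, with conditional laws $g(\cdot|h)$ and $g'(\cdot|h)$ for the term that follows a history $h$. Then $\Gamma(P,P')\le4\,\E_P\sum_t\Gamma\big(g(\cdot|h_t),g'(\cdot|h_t)\big)$.
\end{prop}

\begin{IEEEproof}
Consider the sum of $P(h)P'(h)/(P(h)+P'(h))$ over histories of a given length. It equals $1/2$ at length zero and $1/2-\Gamma(P,P')/4$ at full length. Take $h$ with $P(h),P'(h)>0$, and put $\alpha=P(h)/(P(h)+P'(h))$ and $\alpha'=1-\alpha$. Extending $h$ by one term reduces its contribution, which is at most $P(h)$, by the fraction
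\[
1-\sum_y\frac{gg'}{\alpha g+\alpha'g'}=\alpha\alpha'\sum_y\frac{(g-g')^2}{\alpha g+\alpha'g'}\le\Gamma(g,g').
\]
The equality uses $(\alpha g+\alpha'g')(\alpha'g+\alpha g')=gg'+\alpha\alpha'(g-g')^2$. Now sum over all histories.
\end{IEEEproof}

\begin{prop}
\label{p_level}
Let $F$ be a function of independent bits with means $z_i\in(0,1)$, where $0\le F\le F_{\max}$ and $f(z)=\E F>0$. Then
\[
\sum_i\Big(\frac{z_i(1-z_i)}{f}\,\frac{\partial f}{\partial z_i}\Big)^2\le\frac12\ln\frac{F_{\max}}f.
\]
\end{prop}

\begin{IEEEproof}
Reweight the product law by $F/f$. The relative entropy of the new law is at most $\ln(F_{\max}/f)$, and at least the sum of the relative entropies of its marginals. The mean of bit $i$ moves by $z_i(1-z_i)f^{-1}\partial f/\partial z_i$. Pinsker's inequality completes the proof.
\end{IEEEproof}

\subsection{The Exposure of a Coordinate}

Until Lemma~\ref{l_game}, we fix a deterministic protocol with $d\ge2$ and $1\le NS\le d$. Let $P_\theta$ be the law of its transcript and $\E_\theta$ the corresponding expectation. Let $g_\theta(\cdot|h)$ be the law of the message that follows history $h$; it is affine in each $q_j$. Write $\partial_j=\partial/\partial q_j$, and let $\theta_{-j}$ be $\theta$ without its $j$th entry. For admissible $\theta$, put
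\[
J_j(\theta,h)=\sum_y\frac{(\partial_jg_\theta(y|h))^2}{g_\theta(y|h)}.
\]
Since $0<q_j<1$, the numerator vanishes whenever the denominator does.

We need an upper bound on the accumulated information $\sum_tJ_j$ that does not depend on $\theta_j$ and varies slowly with the other coordinates. We call it the \emph{exposure} of $j$. Put $b'=(1+b)/2$.

\begin{lemma}
\label{l_exposure}
There are nonnegative functions $I_j^{+1}$ and $I_j^{-1}$ of $(\theta_{-j},\Pi)$, defined when $q_i\in[0,b']$ for all $i\ne j$, such that with $I_j=1/d+I_j^{+1}+I_j^{-1}$ the following hold for every $\Pi$.
\begin{itemize}
\item[(E1)] For admissible $\theta$, \ $\sum_tJ_j(\theta,h_t)\le I_j^{x_j}$.
\item[(E2)] For admissible $\theta$, \ $\sum_jI_j^{x_j}\le CNS$.
\item[(E3)] For $i\ne j$, $I_j$ is affine in $q_i$, and at $q_i=0$ it does not depend on $x_i$.
\item[(E4)] For admissible $\theta$, \ $\sum_{i\ne j}(\partial_iI_j/I_j)^2\le C\ln d$.
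\end{itemize}
\end{lemma}

\begin{IEEEproof}
Generate an observation in two stages. First draw an observation $O'$ with parameters $(x_i,q_i/b')$. Then keep each entry independently with probability $b'$, and erase it otherwise. Fix a history $h$. Let $G(y|O')$ be the probability of message $y$ given $O'$. Let $G_j(y|O')$ be this probability when entry $j$ is kept, minus this probability when it is erased. Put
\[
\omega_j(O',h)=\sum_y\frac{G_j(y|O')^2}{G(y|O')}.
\]
The function $\omega_j$ does not depend on $\theta$, and it vanishes when $O'[j]=\bot$. Apply Proposition~\ref{p_level} to the indicator of message $y$, as a function of the second-stage bits. Multiplying by $G(y|O')$ and summing over $y$ gives
\begin{equation}
\sum_j\omega_j(O',h)\le C\sum_yG(y|O')\ln\frac1{G(y|O')}\le CS.
\label{e_trace}
\end{equation}

For $x=\pm1$, let $O'_{j,x}$ be $O'$ with entry $j$ replaced by $x$. Define
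\[
I_j^x=\frac1a\sum_t\E_{O'}\,\omega_j(O'_{j,x},h_t),
\]
where the transcript is held fixed. This does not depend on $\theta_j$, and (E3) is immediate. Also,
\begin{equation}
\E_{O'}\,\omega_j(O',h)=(q_j/b')\,\E_{O'}\,\omega_j(O'_{j,x_j},h),
\label{e_scale}
\end{equation}
which together with \eqref{e_trace} gives (E2).

Next, $\E_{O'}G=g_\theta$ and $\E_{O'}G_j=(q_j/b')\,\partial_jg_\theta$. By the Cauchy--Schwarz inequality, $J_j(\theta,h)\le(b'/q_j)^2\,\E_{O'}\,\omega_j(O',h)$. With \eqref{e_scale} and $b'/q_j\le1/a$, this gives (E1).

Finally, fix the signs. Then $I_j\ge1/d$ is the expectation of a function of the bits that indicate $O'[i]\ne\bot$, $i\ne j$. By \eqref{e_trace}, this function takes values in $[0,1+CNS]$. The bits have means $q_i/b'\in[a,b/b']\subset(0,1)$. Proposition~\ref{p_level} and $NS\le d$ give (E4).
\end{IEEEproof}

We now define the cutoff. Set
\begin{equation}
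p=\big\lceil\sqrt{\ln d}\,\big\rceil,\qquad R=e^{2p},\qquad u_j=\exp(-R^2I_j),
\label{e_cut}
\end{equation}
so that $R\ge2$ and $R^{-p}\le d^{-2}$. The weight $u_j$ is close to one when coordinate $j$ is barely exposed. It depends only on $\theta_{-j}$ and $\Pi$.

\subsection{A Family of Priors}

Let $s_0,\dots,s_p$ be equally spaced points with $s_0=a$ and $s_p=b$. Lagrange interpolation gives nonzero numbers $\Lambda_l$ such that $\sum_l\Lambda_lF(s_l)=F(0)$ for every polynomial $F$ of degree at most $p$. In particular $\sum_l\Lambda_l=1$. With $\Lambda=\sum_l|\Lambda_l|$, the interpolation formula gives
\begin{equation}
1\le\Lambda\le\sum_{l=0}^p\frac{(p/(b-a))^p}{l!\,(p-l)!}\le\Big(\frac{2e}{b-a}\Big)^p.
\label{e_Lambda}
\end{equation}
For $|\gamma|\le1/2$, draw $\theta_1,\dots,\theta_d$ independently from
\[
\mu_\gamma(x,s_l)=\frac{|\Lambda_l|+\gamma x\Lambda_l}{2\Lambda},\qquad x=\pm1,\quad 0\le l\le p,
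\]
and then draw $\Pi$ from $P_\theta$. Below, $\E$ without a subscript refers to this joint law. We have $\E x_j=\gamma/\Lambda$ and $\mu_\gamma(-x,s_l)\le3\mu_\gamma(x,s_l)$.

The scores $\psi_j=\frac{\partial}{\partial\gamma}\ln\mu_\gamma(\theta_j)$ are independent, have mean zero, and satisfy $|\psi_j|\le2$. For every function $F$,
\begin{equation}
\E[\psi_jF(\theta_j)]=\frac1{2\Lambda}\sum_{x=\pm1}x\sum_l\Lambda_lF(x,s_l).
\label{e_score}
\end{equation}

\subsection{Sensitivity of the Transcript to the Prior}

The derivative in $\gamma$ of the probability of an event is its correlation with $\sum_j\psi_j$. We split this sum into $\sum_j\psi_ju_j$ and $\sum_j\psi_j(1-u_j)$. The next lemma shows that the first part is invisible in the transcript.

\begin{lemma}
\label{l_extra}
Let $f_0$ be a function of $(\theta_{-j},\Pi)$ and $f_1$ a function of $(x_j,\theta_{-j},\Pi)$, with $|f_0|,|f_1|\le1$. Then $\big|\E[\psi_ju_j(f_0+q_jf_1)]\big|\le8d^{-2}$.
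\end{lemma}

\begin{IEEEproof}
Condition on $\theta_{-j}$. For $x=\pm1$ and $s\in[0,1]$, let $F(x,s)$ be the expectation of $u_j(f_0+sf_1)$ when $\theta_j=(x,s)$. At $s=0$ the law of the transcript does not depend on $x$, and neither does $u_jf_0$. Thus $F(1,0)=F(-1,0)$.

Fix $x$, and let $\theta^*$ have $j$th entry $(x,a)$. Put
\[
\beta_t=\frac{\partial_jg_{\theta^*}(M_t|h_t)}{g_{\theta^*}(M_t|h_t)},\qquad L(z)=\prod_t(1+z\beta_t).
\]
Because $g$ is affine in $q_j$, the law of the transcript at $\theta_j=(x,s)$ has density $L(s-a)$ with respect to $P_{\theta^*}$. Hence $F(x,s)=H_0(s-a)+sH_1(s-a)$, where $H_i(z)=\E_{\theta^*}[u_jf_iL(z)]$ is a polynomial in $z$.

Under $P_{\theta^*}$, given $h_t$, the variable $\beta_t$ has mean zero and second moment $J_j(\theta^*,h_t)$. For complex $z$ with $|z|=R$, it follows that
\[
\E_{\theta^*}\big[\,|1+z\beta_t|^2\,\big|\,h_t\big]=1+R^2J_j(\theta^*,h_t)\le\exp\big(R^2J_j(\theta^*,h_t)\big).
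\]
Successive conditioning gives $\E_{\theta^*}\big[|L(z)|^2\exp(-R^2\sum_tJ_j(\theta^*,h_t))\big]\le1$. By (E1), $\E_{\theta^*}[u_j|L(z)|^2]\le1$, and so $|H_i(z)|\le1$ on the circle $|z|=R$.

By Cauchy's estimate, the coefficient of $z^n$ in $H_i$ has modulus at most $R^{-n}$. Dropping the terms of degree $p$ and higher changes $H_i$ by at most $2R^{-p}$ on $|z|\le1$. So on $[0,1]$ the function $F(x,\cdot)$ is within $4R^{-p}$ of a polynomial of degree at most $p$. Therefore
\[
\Big|\sum_l\Lambda_lF(x,s_l)-F(x,0)\Big|\le4(\Lambda+1)R^{-p}\le8\Lambda d^{-2}.
\]
Substitute this in \eqref{e_score}. The terms $F(\pm1,0)$ cancel, and the bound follows.
\end{IEEEproof}

For the second part, we first show that few coordinates are exposed. Property (E2) controls only the exposure for the true sign, so the other sign needs a change of measure.

\begin{lemma}
\label{l_few}
$\sum_j\E(1-u_j)\le CR^2NS$.
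\end{lemma}

\begin{IEEEproof}
Put $e_j(\theta)=\E_\theta I_j^{x_j}$. By (E2), $\sum_je_j(\theta)\le CNS$. Fix $\theta$ and $j$. Let $\theta'$ be $\theta$ with $x_j$ reversed, and let $\theta^0$ be $\theta$ with $q_j$ set to zero. Since $g_{\theta^0}=g_\theta-q_j\partial_jg_\theta$, we have $\Gamma(g_\theta,g_{\theta^0})\le J_j$ at every history. Proposition~\ref{p_chain} and (E1) give $\Gamma(P_\theta,P_{\theta^0})\le4e_j(\theta)$. As $P_{\theta^0}$ does not depend on $x_j$, we also have $\Gamma(P_{\theta'},P_{\theta^0})\le4e_j(\theta')$.

Let $f=\min\{1,R^2I_j^{-x_j}\}$, viewed as a function of $\Pi$. Applying \eqref{e_change} twice, through $P_{\theta^0}$, gives
\[
\E_\theta f\le9\,\E_{\theta'}f+12e_j(\theta')+4e_j(\theta)\le(9R^2+12)\,e_j(\theta')+4e_j(\theta).
\]
Reversing a sign changes prior probabilities by a factor of at most $3$, so $\E e_j(\theta')\le3\,\E e_j(\theta)$. Finally, $1-u_j\le R^2/d+R^2I_j^{x_j}+f$. Take expectations and sum over $j$.
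\end{IEEEproof}

Lemma~\ref{l_few} bounds the second part by roughly $NS$ in mean absolute value, which would give only a lower bound of order $1/\eta$. The next lemma improves this to roughly $\sqrt{NS}$.

\begin{lemma}
\label{l_var}
$\E\big(\sum_j\psi_j(1-u_j)\big)^2\le CR^2NS\ln d$.
\end{lemma}

\begin{IEEEproof}
The diagonal terms sum to at most $4\sum_j\E(1-u_j)$. For $i\ne j$, expand $(1-u_i)(1-u_j)=1-u_i-u_j+u_iu_j$. We have $\E[\psi_i\psi_j]=0$. Lemma~\ref{l_extra} bounds $|\E[\psi_i\psi_ju_i]|$ and $|\E[\psi_i\psi_ju_j]|$ by $16d^{-2}$. For the last term we claim that
\begin{equation}
\big|\E[\psi_i\psi_ju_iu_j]\big|\le Cd^{-2}+C\,\E\big[\zeta_{ij}^2(1-u_j)\big],\qquad\zeta_{ij}=|\partial_iI_j|/I_j.
\label{e_cross}
\end{equation}

Fix $\Pi$ and all parameters other than $q_i$. Write $u(s)=e^{-\xi(s)}$ for the value of $u_j$ when $q_i$ is replaced by $s$. By (E3), $\xi$ is affine and nonnegative on $[0,b']$, and $u(0)$ does not depend on $\theta_i$. Consider the chord
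\[
\tilde u(s)=u(0)+s\,\frac{u(b)-u(0)}b.
\]
Apply Lemma~\ref{l_extra} in coordinate $i$, with $f_0=b\psi_ju(0)/2$ and $f_1=\psi_j(u(b)-u(0))/2$. It gives $|\E[\psi_i\psi_ju_i\tilde u(q_i)]|\le Cd^{-2}$. So \eqref{e_cross} follows from the pointwise bound
\begin{equation}
|u(q_i)-\tilde u(q_i)|\le C\zeta_{ij}^2(1-u_j).
\label{e_chord}
\end{equation}

To prove \eqref{e_chord}, put $\xi_*=\xi(q_i)$, so that $u_j=e^{-\xi_*}$ and $|\xi'|=\zeta_{ij}\xi_*$. Suppose first that $\zeta_{ij}\le1/2$. Then $\xi\ge\xi_*/2$ on $[0,b]$, and on that interval
\[
|u''|\le\zeta_{ij}^2\,\xi_*^2e^{-\xi_*/2}\le C\zeta_{ij}^2(1-e^{-\xi_*}).
\]
The error of the chord is at most $\sup_{[0,b]}|u''|$, so \eqref{e_chord} holds.

Suppose next that $\zeta_{ij}>1/2$. Since $q_i\in[a,b]$, the number $\xi_*$ is a convex combination of $\xi(0)$ and $\xi(b')$ with both weights bounded away from zero. Hence $\xi\le C\xi_*$ on $[0,b]$, and there $0\le1-u\le C(1-u_j)$. Both $u(q_i)$ and $\tilde u(q_i)$ are thus within $C(1-u_j)$ of $1$. As $4\zeta_{ij}^2>1$, this again gives \eqref{e_chord}.

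Now sum \eqref{e_cross} over $i$ using (E4), and then over $j$. The second moment is at most $C+C\ln d\sum_j\E(1-u_j)$, and Lemma~\ref{l_few} completes the proof.
\end{IEEEproof}

\begin{lemma}
\label{l_game}
Let $d,N,S\ge1$ and $\eta>0$. Every $\eta$-accurate protocol satisfies
\[
NS\ge e^{-C\sqrt{\ln d}}\,\min\{d,\eta^{-2}\}.
\]
\end{lemma}

\begin{IEEEproof}
We may assume $d\ge2$ and $NS\le d$. Let $f$ be the indicator that the output is positive. For a deterministic protocol and $|\gamma|\le1/2$, Lemmas~\ref{l_extra} and~\ref{l_var} give
\begin{equation}
\Big|\frac{\partial}{\partial\gamma}\E f\Big|
\le\sum_j\big|\E[f\psi_ju_j]\big|+\E\Big|\sum_j\psi_j(1-u_j)\Big|
\le CR\sqrt{NS\ln d}.
\label{e_deriv}
\end{equation}
By averaging, the same bound holds for a randomized protocol.

Put $\gamma_0=2\Lambda(\eta+4/\sqrt d)$, and suppose that $\gamma_0\le1/2$. At $\gamma=\gamma_0$, the variable $\bar x$ has mean $2(\eta+4/\sqrt d)$ and variance at most $1/d$. By Chebyshev's inequality it exceeds $\eta$ with probability at least $15/16$, so $\E f\ge\frac23\cdot\frac{15}{16}=\frac58$. In the same way, $\E f\le\frac38$ at $\gamma=-\gamma_0$. Integrating \eqref{e_deriv} gives
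\[
1\le C\gamma_0^2R^2NS\ln d.
\]
If $\gamma_0>1/2$, this inequality holds trivially. Now $\gamma_0^2\le100\Lambda^2/\min\{d,\eta^{-2}\}$, and $\Lambda^2R^2\ln d\le e^{C\sqrt{\ln d}}$ by \eqref{e_cut} and \eqref{e_Lambda}. The result follows.
\end{IEEEproof}

\section{Optimal Time for Averaging with Bounded Memory}
\label{s_main}

We now combine the two halves. Recall that $T^*$ allows correlated links, that $T^*_{\ind}$ refers to independent links, and that $\tau$ is defined in \eqref{e_tau}.

\begin{theorem}
\label{t_1}
Fix $0<a<b<1$. There is a constant $C$ such that, for every bidirectional network with $m\ge2$ nodes, every $0<\eps\le1/5$, and every $S\ge C\ln(m/\eps)$,
\[
e^{-C\sqrt{\ln m}}\;\tau(\G,S,\eps)\ \le\ T^*\ \le\ C(\ln m)^7\;\tau(\G,S,\eps).
\]
On a tree network, the same bounds hold for $T^*_{\ind}$. The lower bounds hold for every $S\ge1$.
\end{theorem}

\begin{IEEEproof}
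\emph{Upper bound.} Let $r$ attain the minimum in \eqref{e_tau}, and draw $U$ as in Lemma~\ref{l_sample}. By \eqref{e_ht} and Chebyshev's inequality, $\hat v$ is within $\eps/2$ of the average with probability at least $9/10$. Round each term of $\hat v$ down to a multiple of $\eps/(2m)$. This adds an error of at most $\eps/2$. Since $\pi_i\ge m^{-2}$, the sum in these units has $O(\log(m/\eps))$ bits.

If $U$ is empty, or is not linked as in Lemma~\ref{l_sample}, the nodes output zero. Otherwise Lemma~\ref{l_tree} gives a tree that contains $U$ and has depth $O(r\ell^3)$ and degree $O((\kappa_r+1)\ell^5)$. This tree depends only on $\G$, $S$, $\eps$, and the shared random string. Lemma~\ref{l_sum} delivers the rounded sum to all nodes in $O(\ell^7(r+\kappa_r/S))$ steps. The total failure probability is at most $1/10+1/10+1/50<1/3$.

\emph{Lower bound.} Consider an algorithm that is $\eps$-accurate in $T$ steps. We first note that $T\ge D/2$, even for $\Q_{\ind}$. Otherwise two nodes have disjoint balls of radius $T$, and one of these balls contains at most $m/2$ nodes. Set the values in that ball to zero. The output at its center has the same law whether the values outside are all $0$ or all $1$. The two averages differ by at least $1/2>2\eps$, which contradicts accuracy.

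Now take $r=2T\ge D$. For every $r$-bottleneck, Lemmas~\ref{l_reduce} and~\ref{l_game} give
\begin{equation}
T|W|S\ge\frac14\,e^{-C\sqrt{\ln d}}\min\Big\{d,\Big(\frac{dn}{\eps m}\Big)^2\Big\}.
\label{e_lower}
\end{equation}
Hence $\kappa_r/S\le4e^{C\sqrt{\ln m}}\,T$. The lower bound follows from $\tau\le2T+\kappa_r/S$.

\emph{Trees.} Given an $r$-bottleneck, define $B_j$ as in Lemma~\ref{l_reduce}. Split each $A_j$ into parts according to the connected components of the subgraph induced by $B_j$. The $r$-neighborhood of a part in $\G-W$ stays inside its component, so distinct parts are more than $2r$ apart. In a tree, a connected set has at most one link to any node outside it.

For some power of two $n'\le n$, the parts of size in $[n',2n')$ hold at least $dn/\ell$ nodes. Let $d'$ be their number, and trim each to $n'$ nodes. Then $d'n'\ge dn/(2\ell)$ and $d'\ge d/(2\ell)$. We obtain an $r$-bottleneck whose load is at least $1/(4\ell^2)$ times the original load, and to which the last sentence of Lemma~\ref{l_reduce} applies. So \eqref{e_lower} holds for it under $\Q_{\ind}$, and the factor $4\ell^2$ is absorbed into $e^{C\sqrt{\ln m}}$.
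\end{IEEEproof}

The same lemmas settle the worst case over directed networks.

\begin{theorem}
\label{t_2}
Fix $0<a<b<1$. There is a constant $C$ such that the following hold for $0<\eps\le1/5$. On every strongly connected directed network, if $S\ge C\ln(m/\eps)$, then
\[
T^*_{\ind}\le T^*\le C(\ln m)^2\Big(D+\frac{\min\{\Delta,\eps^{-2}\}}S\Big).
\]
For every $\Delta\ge2$ and every even $D\ge2$, there is a tree network with these parameters on which, for every $S\ge1$,
\[
T^*_{\ind}\ge e^{-C\sqrt{\ln\Delta}}\Big(D+\frac{\min\{\Delta,\eps^{-2}\}}S\Big).
\]
For $D=2$, this network is the star.
\end{theorem}

\begin{IEEEproof}
For the upper bound, take $\pi_i=\min\{1,40/(\eps^2m)\}$ for all $i$. Then $\operatorname{Var}\hat v\le\eps^2/40$, and $|U|\le400\eps^{-2}$ with probability at least $9/10$ by Markov's inequality. In a shortest-path tree directed toward a fixed root, keep only the paths from $U$ to the root. The resulting tree has depth at most $D$ and at most $\min\{\Delta,|U|\}$ children per node. Round as before and apply Lemma~\ref{l_sum}.

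For the lower bound, attach $\Delta$ paths of $D/2$ nodes each to a hub. Let $W$ consist of the hub, and let the $A_j$ be the paths. This is an $r$-bottleneck for every $r$, each path has one link to the hub, and $dn/m\ge2/3$. Combine \eqref{e_lower} with $T\ge D/2$.
\end{IEEEproof}

Theorem~\ref{t_2} can also be read as a bound on the rate of convergence. On a star with independent links, as long as $ST<e^{-C\sqrt{\ln\Delta}}\Delta$, any accuracy $\eps\le1/5$ that can be guaranteed after $T$ steps satisfies
\[
\eps\ge\frac{e^{-C\sqrt{\ln\Delta}}}{\sqrt{ST}}.
\]
In particular, fix $\delta>0$. An algorithm that reaches accuracy $\Delta^{-\delta}$ in $\Delta^{o(1)}$ steps needs $\Delta^{\min\{1,2\delta\}-o(1)}$ bits of memory. From accuracy $\Delta^{-1/2}$ onward, this is nearly one bit per incoming link. Up to a factor $\Delta^{o(1)}$, it is the amount of state that the running sums of \cite{VHD} keep.

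\section{Concluding Remarks and Future Work}
\label{s_concl}

Under the assumptions of Theorem~\ref{t_1}, a nearly optimal way to average is to draw a weighted sample and to keep track of which contributions have been counted. The lower bound uses the memory limit only at the nodes of $W$, so it still holds when all other nodes have unlimited memory and send packets of unlimited size. It is also unaffected by our choice to give the topology and the shared randomness for free. The upper bounds do rely on that choice. We have not addressed how nodes with little memory could build the sample and the tree themselves.

Two assumptions cannot simply be dropped. Approach~3 shows that the lower bound for independent links fails when $a=b$. Also, the statement of Theorem~\ref{t_1} about $T^*_{\ind}$ does not extend to all bidirectional networks. On a wheel with independent links, arcs of $\Theta(\log m)$ nodes can first compute their own sums. With high probability the hub then hears at least one node of every arc in a single step. Thus $O(\log^2m)$ steps suffice, although $\tau$ can have order $\sqrt{m/S}$. A description of $T^*_{\ind}$ on every network would have to account for such redundancy.

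For individual directed networks, we have not determined the dependence on $\eps$; Theorem~\ref{t_2} is tight only in the worst case. Finally, the factor $e^{C\sqrt{\ln d}}$ in Lemma~\ref{l_game} comes from balancing the size of the extrapolation weights against the radius $R$. We do not know whether it can be replaced by a power of $\log d$.

\end{document}
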